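# SHARP GROWTH LIMITS FOR ALMOST SURE ADAPTIVE STABILIZATION OF DISCRETE-TIME SYSTEMS WITH ANALYTICALLY PARAMETERIZED MATCHED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast an uncertain nonlinearity may grow if a discrete-time system with measured state is to be stabilized with probability one. The nonlinearity is added to the control and depends on $q$ unknown parameters in a known compact set. It is holomorphic in the parameters, and of order $|x|^b$, on a fixed complex neighborhood of that set. No observability, excitation or state bound is assumed. Suppose that the nonlinearity is $O(|x|)$ at the origin and that a nominal feedback gives a Lipschitz, exponentially stable closed loop. Then for $b<1+1/q$ a randomized certainty-equivalence law achieves global exponential convergence under small vanishing perturbations. For fully actuated systems, the range $b<(q+1)^{1+1/q}/q$ is achieved by randomized feedback under bounded noise, and by deterministic feedback under Gaussian noise. Neither limit can be raised, even for linear parameterizations. Under bounded noise, randomization is in general indispensable. The parameter estimate is drawn from the Monge–Ampère equilibrium measure of a neighborhood of the unfalsified parameters.

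## 1. Introduction

A basic question of adaptive control is whether the stability provided by a nominal feedback law can be retained when the parameters are unknown. Karafyllis, Kontorinaki and Papageorgiou [8] retained robust global exponential stability for nonlinearly parameterized discrete-time systems by means of a dead-beat observer. Their theorem requires that the parameters can be recovered exactly in finite time and that the right-hand side of the system is bounded. Identifiability is also assumed in [6]. Exponential convergence without such an assumption is known for linear plants [17] and for linearly parameterized systems in continuous time [7].

Boundedness cannot simply be dropped. Guo [5] showed that $x^+=\theta x^b+u+w$ with Gaussian noise is stabilizable exactly when $b<4$. For several parameters that enter linearly, the limit is given by a polynomial rule, under Gaussian noise [11,16,20] as well as under bounded noise [12,13]. Much less is known for nonlinear parameterizations. Li and Guo [10] assume strictly ordered growth rates of the parameter sensitivities, and for several parameters their necessary and sufficient conditions differ. Liu [15] recently found the limit $3\sqrt3/2$ for the family $\theta_1\operatorname{sgn}(x)|x|^{\theta_2}$.

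The present work treats general analytic parameterizations of a matched nonlinearity. The state is measured, the input gain is known, and the $q$ parameters lie in a compact set. The growth bound $O(|x|^b)$ is imposed on a complex neighborhood of this set. We show that the worst case for almost sure stabilization is already attained by a linear parameterization:

* For small vanishing perturbations and a Lipschitz, exponentially stable nominal loop, the limit is $1+1/q$. Below it, if the nonlinearity is $O(|x|)$ at the origin, randomized feedback achieves any exponential rate smaller than the nominal one.
* For fully actuated systems with bounded noise, randomized feedback stabilizes every such family if and only if $b<(q+1)^{1+1/q}/q$.
* For fully actuated systems with Gaussian noise, the same criterion holds for deterministic feedback, and the regulation can be made asymptotically optimal.

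Thus $4$ and $3\sqrt3/2$ are the universal limits for one and for two analytic parameters. We also exhibit a quadratically parameterized plant with bounded noise that is stabilized by randomized feedback and by no deterministic feedback.

Acting on a randomly drawn parameter goes back to Thompson [19]. Charging each error to the information it produces is familiar from [14,18], and sets of unfalsified parameters are used in [12,13,15]. The new ingredient is the distribution from which the parameter is drawn. With it, the expected logarithm of the prediction error is bounded by the relative loss of Bedford–Taylor capacity, with the constant needed for the sharp limits.

Section 2 constructs the estimator and proves the exponential stabilization theorem. Section 3 applies the estimator to fully actuated systems with persistent noise and proves the impossibility results. Section 4 contains concluding remarks.

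**Notation.**
* $|x|$ is the Euclidean norm, $x'$ is the transpose, $[a]$ is the integer part of $a$, and $\log^+a=\log\max(1,a)$.
* "psh" stands for plurisubharmonic.
* $C$ denotes a positive constant that may change from line to line.

## 2. Exponential Stabilization of Systems with Analytic Parameters

Consider the system

$$z^+=F(d,\theta,x),\qquad \xi^+=\varphi(\theta,x)+u+w, \tag{2.1}$$

with measured state $x=(z,\xi)\in\mathbb R^{n-m}\times\mathbb R^m$, control $u\in\mathbb R^m$ and disturbances $d\in D$, $w\in\mathbb R^m$. The component $z$ may be absent. The unknown constant $\theta$ lies in a known non-empty compact set $\Theta\subset\mathbb R^q$.

**Definition:** *Let $(\mathcal F_t)$ be a filtration. Let $U_t$ be uniform on $[0,1)$, $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. A randomized feedback law selects $u(t)$ as a Borel function of $x(0),\dots,x(t),U_0,\dots,U_t$. It is deterministic if it does not use the $U_j$. The disturbances are non-anticipative if their values at time $t$ are $\mathcal F_{t+1}$-measurable.*

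A non-anticipative disturbance may depend on $\theta$, on the feedback law and even on the current control value. We use the following assumptions.

**(H1)** *There exist a map $\kappa:\Theta\times\mathbb R^n\to\mathbb R^m$ and constants $M,L_0\ge1$, $\sigma_0>0$ with the following properties. For every $\theta\in\Theta$, all solutions of*

$$x^+=G(d,\theta,x):=(F(d,\theta,x),\kappa(\theta,x)) \tag{2.2}$$

*satisfy $|x(t)|\le Me^{-\sigma_0t}|x(0)|$. The map $G$ is $L_0$-Lipschitz in $x$, and $|F(d,\theta,x)-F(d,\vartheta,x)|\le L_0|\theta-\vartheta||x|$.*

**(H2)** *There exist an open set $\Omega\subset\mathbb C^q$ containing $\Theta$ and constants $L,b>0$ such that $\varphi$ extends to a Borel map $\Omega\times\mathbb R^n\to\mathbb C^m$, holomorphic in its first argument, with*

$$|\varphi(\zeta,x)|\le L(1+|x|)^b\quad\text{for all }\zeta\in\Omega,\ x\in\mathbb R^n .$$

Assumption (H1) says that $u=\kappa(\theta,x)-\varphi(\theta,x)$ is a robust global exponential stabilizer when $\theta$ is known and $w=0$. Assumption (H2) covers polynomials in $\theta$ with coefficients $O((1+|x|)^b)$. It also covers $\theta_1\operatorname{sgn}(x)|x|^{\theta_2}$ with $0<\theta_2<b$ on $\Theta$. It does not cover $\sin(\theta x)$.

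**Theorem 2.1:** *Consider (2.1) under (H1) and (H2), with $1<b<1+1/q$ and*

$$|\varphi(\zeta,x)|\le L|x|(1+|x|)^{b-1}\quad\text{for all }\zeta\in\Omega,\ x\in\mathbb R^n. \tag{2.3}$$

*For every $\sigma\in(0,\sigma_0)$ there exists $\gamma>0$, depending only on $\sigma,\sigma_0,M,L_0$, such that for every $W\ge0$ there exist a randomized feedback law and a constant $C$ with the following property. For every $\theta\in\Theta$, every $x(0)=x_0$ and all non-anticipative disturbances with $|w(t)|\le\gamma\max(|x(t)|,W)$, we have*

$$|x(t)|\le Ce^{Y}\max\left(e^{-\sigma t}|x_0|,\,W\right)\quad\text{for all }t\ge0, \tag{2.4}$$

*where the random variable $Y$ satisfies*

$$\mathbb P(Y>R)\le C\,\frac{1+\log(1+|x_0|+W)}{R^{\,1-q(b-1)}}\quad\text{for all }R>0. \tag{2.5}$$

**Remark:** For $W=0$, the state converges almost surely at the rate $\sigma$, and the origin is stable in probability. The parameter need not be identified. Theorem 3.3 shows that the conclusion can fail for every $b>1+1/q$, however small $\gamma$ is.

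The proof rests on two lemmas. We first recall some pluripotential theory.

A compact subset of $\mathbb R^q$ is polynomially convex. We may therefore shrink $\Omega$ to finitely many components of a bounded open polynomial polyhedron, so that $\Omega$ is hyperconvex. For a compact set $K\subset\Omega$, let $h_K$ be the upper semicontinuous regularization of

$$\sup\{v:\ v\text{ psh on }\Omega,\ v\le0,\ v\le-1\text{ on }K\}.$$

The equilibrium measure of $K$ is $\omega_K=(dd^ch_K)^q$, and its total mass is the capacity $\operatorname{cap}(K)$. We use three known facts, applied to each component of $\Omega$.

**(P1)** ([1], [9, Ch. 4]) The function $h_K$ is psh, takes values in $[-1,0]$ and tends to $0$ at $\partial\Omega$. The measure $\omega_K$ is finite and is carried by $K\cap\{h_K=-1\}$.

**(P2)** ([1], [9, Ch. 4]) Capacity is monotone in $K$. If $K$ contains a ball of radius $\delta$, then $\operatorname{cap}(K)\ge C^{-1}(\log(\operatorname{diam}\Omega/\delta))^{-q}$.

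**(P3)** (Integration by parts, [2, Section 3]) Let $v_0,\dots,v_q$ be bounded non-positive psh functions with zero boundary values and finite Monge–Ampère mass. Then $I(v_0,\dots,v_q)=\int(-v_0)\,dd^cv_1\wedge\dots\wedge dd^cv_q$ is symmetric in its $q+1$ arguments.

**Lemma 2.2:** *Let $K'\subset K\subset\Omega$ be compact. Let $v\le0$ be psh on $\Omega$ with $v\le-1$ on $K'$. Then $\operatorname{cap}(K')\le\int(-v)\,d\omega_K$.*

**Proof:** The functional $I$ is non-increasing in its first argument and hence, by (P3), in every argument. We have $h_K\le h_{K'}$ and $v\le h_{K'}$. Using (P1), we get

$$\operatorname{cap}(K')=I(h_{K'},h_{K'},\dots,h_{K'})\le I(h_{K'},h_K,\dots,h_K)\le\int(-v)\,d\omega_K. \qquad ◁$$

We next describe the estimator. At time $t$ it is given an $\mathcal F_t$-measurable holomorphic map $g_t:\Omega\to\mathbb C^m$ and an $\mathcal F_t$-measurable number $s_t\ge1$. It announces $\hat\theta(t)\in\Theta$ and then receives an $\mathcal F_{t+1}$-measurable vector $y_t$. These data satisfy

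$$|g_t|\le e^{s_t}\text{ on }\Omega,\qquad |y_t-g_t(\theta)|\le1. \tag{2.6}$$

Fix $r>0$ such that $\Omega$ contains the closed $r$-neighborhood of $\Theta$, and define

$$\Theta_t=\{\vartheta\in\Theta:\ |y_j-g_j(\vartheta)|\le1\text{ for all }j<t\},\qquad \bar s_t=\max_{j\le t}s_j,\qquad \delta_t=\tfrac r2e^{-\bar s_t}.$$

The set $\Theta_t$ is compact and contains $\theta$. The estimator performs three steps.

1. Take the coarsest dyadic grid of $\mathbb C^q=\mathbb R^{2q}$ whose cubes have diameter at most $\delta_t$. Let $K_t$ be the union of its closed cubes that meet $\Theta_t$.
2. Use $U_t$ to draw a point $\zeta_t$ from the probability measure $\nu_t=\omega_{K_t}/\operatorname{cap}(K_t)$.
3. Announce the point $\hat\theta(t)$ of $\Theta_t$ nearest to $\zeta_t$, breaking ties lexicographically.

Only countably many sets $K_t$ can occur, and all three steps are Borel operations. The error is measured by

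$$\ell_t=\log^+\left(\tfrac14|g_t(\hat\theta(t))-g_t(\theta)|\right). \tag{2.7}$$

**Lemma 2.3:** *Under (2.6), the following hold.*

**(a)** $\mathbb E\sum_{t\ge0}\ell_t\,\bar s_t^{\,-q-1}\le C$*, where $C$ depends only on $\Theta,\Omega,r$.*

**(b)** *Let $\alpha\in[0,1]$, $\beta\ge0$ and $p\in(0,1/q)$ satisfy*

$$\rho^p\left(\alpha+\beta(1-\rho)\right)\le1\quad\text{for all }\rho\in[0,1]. \tag{2.8}$$

*Define $Y_0=0$ and $Y_{t+1}=\alpha Y_t+\ell_t$. Suppose that $s_t\le A+\beta Y_t$ for all $t$, with a constant $A\ge1$. Then*

$$\mathbb P\left(\sup_tY_t>R\right)\le CA\,R^{-(1-pq)}\quad\text{for all }R>0,$$

*where $C$ depends only on $\Theta,\Omega,r,\beta,p$.*

**Proof:** Put $c_t=\operatorname{cap}(K_t)$. The sets $K_t$ decrease and lie in the closed $r/2$-neighborhood of $\Theta$. Each contains a ball of radius $\delta_t/(4\sqrt{2q})$. By (P2), there are constants $c_*,c^*>0$ with

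$$c_*\,\bar s_t^{\,-q}\le c_t\le c^*. \tag{2.9}$$

Cauchy's estimate bounds the derivative of $g_t$ by $2e^{s_t}/r$ within distance $r/2$ of $\Theta$. Consequently,

$$|g_t(\zeta)-g_t(\vartheta)|\le1\quad\text{whenever }\vartheta\in\Theta,\ |\zeta-\vartheta|\le\delta_t. \tag{2.10}$$

Define

$$v_t(\zeta)=-1+s_t^{-1}\log^+\left(\tfrac13|g_t(\zeta)-g_t(\theta)|\right),\qquad \rho_t=\int(-v_t)\,d\nu_t .$$

The function $v_t$ is psh with values in $[-1,0]$. The number $\rho_t\in[0,1]$ is $\mathcal F_t$-measurable, because $\theta$ is fixed.

Every point of $K_{t+1}$ is within $\delta_t$ of some $\vartheta\in\Theta_{t+1}$, and $|g_t(\vartheta)-g_t(\theta)|\le2$ for such $\vartheta$. Hence (2.10) gives $v_t=-1$ on $K_{t+1}$, and Lemma 2.2 applies to $K_{t+1}\subset K_t$. Moreover, $|\zeta_t-\hat\theta(t)|\le\delta_t$, and $(a+1)/4\le\max(1,a/3)$ for $a\ge0$. So (2.10) also gives $\ell_t\le s_t(1+v_t(\zeta_t))$. We conclude that

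$$c_{t+1}\le\rho_tc_t,\qquad \mathbb E[\ell_t\mid\mathcal F_t]\le s_t(1-\rho_t). \tag{2.11}$$

The first inequality holds whatever the draw $\zeta_t$ and the response $y_t$ are.

By (2.9) and (2.11),

$$c_*\,\mathbb E[\ell_t\bar s_t^{\,-q-1}]\le\mathbb E[c_t\ell_t/s_t]\le\mathbb E[c_t(1-\rho_t)]\le\mathbb E[c_t-c_{t+1}].$$

Summation over $t$ proves (a).

To prove (b), let $\Phi_t=(Y_t+A/p)\,c_t^{\,p}$. From (2.11) we obtain

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le c_t^{\,p}\left(Y_t\,\rho_t^p\big(\alpha+\beta(1-\rho_t)\big)+\frac Ap\,\rho_t^p\big(1+p(1-\rho_t)\big)\right)\le\Phi_t .$$

The last step uses (2.8) and the convexity inequality

$$1+p(1-\rho)\le\rho^{-p}. \tag{2.12}$$

Thus $\Phi_t$ is a non-negative supermartingale with $\Phi_0\le CA$. If $\tau$ is the first time with $Y_\tau>R$, then $\bar s_\tau\le A+\beta Y_\tau\le(1+\beta)(Y_\tau+A/p)$. By (2.9),

$$\Phi_\tau\ge c_*^{\,p}(1+\beta)^{-pq}R^{1-pq}.$$

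The maximal inequality for non-negative supermartingales proves (b). ◁

**Proof of Theorem 2.1:** Fix $\mu\in(e^{-\sigma_0},e^{-\sigma})$ and an integer $T\ge1$ with $Me^{-\sigma_0T}\le\mu^T$. For $\vartheta\in\Theta$, let $V_\vartheta(x)$ be the supremum of $\mu^{-t}|x(t)|$ over $0\le t<T$ and over all solutions of (2.2) with parameter $\vartheta$ and initial state $x$. Then

$$|x|\le V_\vartheta(x)\le M|x|,\qquad V_\vartheta(G(d,\vartheta,x))\le\mu V_\vartheta(x),$$

and $V_\vartheta$ is Lipschitz with constant $\Lambda=(L_0/\mu)^T$. These functions are used only in the analysis. Set $\gamma=(e^{-\sigma}-\mu)/(6\Lambda)$.

The $z$-subsystem is handled by finitely many switches, in the manner of [4]. Choose $\vartheta_1,\dots,\vartheta_N\in\Theta$ such that every point of $\Theta$ is within $\gamma/L_0$ of one of them. Start with $i(0)=1$, and increase $i$ by one whenever

$$\inf_{d\in D}|z(t+1)-F(d,\vartheta_{i(t)},x(t))|>\gamma|x(t)|.$$

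This never happens if $|\vartheta_{i(t)}-\theta|\le\gamma/L_0$. Hence there are at most $N-1$ switches.

Put $X_t=\max(|x(t)|,W)$. Run the estimator with

$$g_t=\frac{\varphi(\cdot,x(t))}{\gamma X_t},\qquad y_t=\frac{\xi(t+1)-u(t)}{\gamma X_t},\qquad s_t=1+\log^+\frac L\gamma+(b-1)\log(1+|x(t)|),$$

where $g_t=0$ and $y_t=0$ if $X_t=0$. Condition (2.6) holds by (2.3). The feedback law is

$$u(t)=\kappa(\vartheta_{i(t)},x(t))-\varphi(\hat\theta(t),x(t)). \tag{2.13}$$

By (2.7), we have $|\xi(t+1)-\kappa(\vartheta_{i(t)},x(t))|\le5\gamma X_te^{\ell_t}$. Write $V(t)=V_{\vartheta_{i(t)}}(x(t))$. At a step without a switch, the distance from $x(t+1)$ to $G(D,\vartheta_{i(t)},x(t))$ is at most $6\gamma X_te^{\ell_t}$. Therefore

$$V(t+1)\le\mu V(t)+6\Lambda\gamma X_te^{\ell_t}\le e^{\ell_t-\sigma}\max(V(t),W). \tag{2.14}$$

At a step with a switch, $|x(t+1)|\le(2L_0+5\gamma)X_te^{\ell_t}$. The final bound in (2.14) then holds with the additional factor $B=M(2L_0+5\gamma)e^\sigma$. Induction gives

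$$|x(t)|\le MB^{N-1}e^{Y_t}\max(e^{-\sigma t}|x_0|,W),\qquad Y_t=\sum_{j<t}\ell_j .$$

It follows that $s_t\le A+(b-1)Y_t$ with $A=C(1+\log(1+|x_0|+W))$. By (2.12), condition (2.8) holds with $\alpha=1$ and $\beta=p=b-1<1/q$. Lemma 2.3(b) yields (2.4) and (2.5) with $Y=\sup_tY_t$. ◁

## 3. Application to Fully Actuated Systems

Consider now

$$x^+=\varphi(\theta,x)+u+w,\qquad x,u,w\in\mathbb R^n. \tag{3.1}$$

Perturbations of order $|x|^\alpha$, with $\alpha\in[0,1]$, lead to the polynomial

$$Q(\lambda)=\lambda^{q+1}-b\lambda^q+b-\alpha .$$

For $\alpha=0$ this is the polynomial of [13,20] with all exponents equal. For $b\le1+1/q$, the minimum of $Q$ on $[1,\infty)$ is $1-\alpha$. For larger $b$, it is attained at $\lambda=qb/(q+1)$ and equals $b-\alpha-q^qb^{q+1}/(q+1)^{q+1}$, which decreases strictly to $-\infty$. Hence the equation

$$q^q\,b^{q+1}=(q+1)^{q+1}(b-\alpha) \tag{3.2}$$

has a unique solution $b_q(\alpha)\ge1+1/q$. In particular,

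$$b_q(0)=\frac{(q+1)^{1+1/q}}{q},\qquad b_q(1)=1+\frac1q,\qquad b_1(\alpha)=2+2\sqrt{1-\alpha}.$$

### *3.I. Bounded and sublinear perturbations*

**Theorem 3.1:** *Let $\alpha\in[0,1)$ and $W>0$. Consider (3.1) under (H2) with $b<b_q(\alpha)$. There exist a randomized feedback law and constants $C,\eta>0$ such that, for every $\theta\in\Theta$, every $x(0)=x_0$ and every non-anticipative disturbance with $|w(t)|\le W(1+|x(t)|)^\alpha$,*

$$\mathbb P\left(\sup_t|x(t)|>Ce^R(1+|x_0|)\right)\le C\,\frac{1+\log(1+|x_0|)}{R^{\eta}}\quad\text{for all }R>0 .$$

*In particular, the state is almost surely bounded.*

**Proof:** Increasing $b$ if necessary, we assume $b>1$. Put $\beta=b-\alpha$. We have $Q>0$ on $[1,\infty)$, and the substitution $\rho=\lambda^{-q}$ gives

$$\rho^{1/q}\left(\alpha+\beta(1-\rho)\right)=1-\lambda^{-q-1}Q(\lambda)<1 .$$

The left-hand side vanishes at $\rho=0$, so its maximum on $[0,1]$ is less than $1$. Since $\rho^p\to\rho^{1/q}$ uniformly as $p\to1/q$, condition (2.8) holds for some $p\in(0,1/q)$. Put $\eta=1-pq$.

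Write $a_t=\log(1+|x(t)|)$. Use $u(t)=-\varphi(\hat\theta(t),x(t))$, where the estimator is run with

$$g_t=\frac{\varphi(\cdot,x(t))}{We^{\alpha a_t}},\qquad y_t=\frac{x(t+1)-u(t)}{We^{\alpha a_t}},\qquad s_t=1+\log^+\frac LW+\beta a_t .$$

Then (2.6) holds, and $a_{t+1}\le\alpha a_t+\log(1+5W)+\ell_t$. With $Y_t$ as in Lemma 2.3,

$$a_t\le a_0+\frac{\log(1+5W)}{1-\alpha}+Y_t .$$

Lemma 2.3(b), with $A=C(1+a_0)$, gives the assertion. ◁

### *3.II. Gaussian noise*

When the noise is Gaussian, it can supply the randomness needed by the estimator.

**Theorem 3.2:** *Consider (3.1) under (H2) with $b<(q+1)^{1+1/q}/q$. Let the $w(t)$ be independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. There exists a deterministic feedback law such that, for every $\theta\in\Theta$ and every initial state,*

$$\lim_{T\to\infty}\frac1T\sum_{t<T}|x(t+1)-w(t)|^2=0\quad\text{almost surely.} \tag{3.3}$$

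*Consequently $T^{-1}\sum_{t<T}|x(t)|^2\to\operatorname{tr}\Sigma$ almost surely, which is the optimal value for known $\theta$.*

**Proof:** We first construct a randomized law, with the $U_t$ independent of the noise. Let $p$ and $\eta=1-pq\in(0,1)$ be as in the preceding proof, for $\alpha=0$. Keep the notation $a_t=\log(1+|x(t)|)$.

*Step 1: the state grows more slowly than any power of $t$.* Fix $H>1/\eta$ and set

$$T_0=0,\qquad T_j=\lceil\exp(\exp(H^j))\rceil\ \ (j\ge1),\qquad W_j=\log T_{j+1}.$$

During the epoch $T_j\le t<T_{j+1}$, run a fresh copy of the estimator with

$$g_t=\frac{\varphi(\cdot,x(t))}{W_j},\qquad y_t=\frac{x(t+1)-u(t)}{W_j},\qquad s_t=1+\log^+L+ba_t .$$

If $\Theta_t$ becomes empty, the estimator announces a fixed point of $\Theta$ for the rest of the epoch. Let $\pi(t)$ be an $\mathcal F_t$-measurable forecast, to be chosen in Step 2. Define $-u(t)$ as the projection of $\pi(t)$ on the closed ball with center $\varphi(\hat\theta(t),x(t))$ and radius $12W_j$.

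The probability that $|w(t)|>W_j$ at some time of epoch $j$ is at most $CT_{j+1}\exp(-W_j^2/C)$, which is summable in $j$. So, almost surely, for all large $j$ the process in epoch $j$ coincides with the process in which the noise from time $T_j$ on is projected on the ball of radius $W_j$. The latter process satisfies (2.6) and

$$a_{t+1}\le\log(18W_j)+\ell_t .$$

Apply Lemma 2.3 to it, conditionally on $\mathcal F_{T_j}$, with $\alpha=0$, $\beta=b$, $A=C(1+a_{T_j}+\log W_j)$ and $R=(j^2A)^{1/\eta}$. Use Markov's inequality at level $j^2$ in part (a). The exceptional probabilities are $O(j^{-2})$. Put $m_j=1+\max\{a_t:T_j\le t\le T_{j+1}\}$. By the Borel–Cantelli lemma, almost surely, for all large $j$,

$$m_j\le C\left(j^2(m_{j-1}+\log W_j)\right)^{1/\eta},\qquad \sum_{T_j\le t<T_{j+1}}\ell_t\le Cj^2m_j^{q+1}. \tag{3.4}$$

Since $\log W_j=O(H^j)$, the first inequality gives $\log m_j\le\eta^{-1}\log m_{j-1}+O(j)$. Hence $\log m_j=O(\eta^{-j})=o(H^j)$, and so $m_j=o(\log T_j)$. Also $W_j=O((\log T_j)^H)$. We conclude that, almost surely,

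$$1+|x(t)|+|w(t)|=t^{o(1)},\qquad \#\{t<T:\ \ell_t>1\}\le T^{o(1)}. \tag{3.5}$$

*Step 2: the forecast.* We use the exponentially weighted average forecaster [3, Theorem 2.2]. For $N$ experts, $k$ rounds and a convex loss with values in $[0,B]$, its total loss exceeds that of the best expert by at most $B\sqrt{(k/2)\log N}$.

On the block $2^i\le t<2^{i+1}$, take as experts the points $\vartheta$ of a $2^{-i}$-net of $\Theta$ with at most $C2^{qi}$ elements. Expert $\vartheta$ predicts $\varphi(\vartheta,x(t))$, and the outcome is $x(t+1)-u(t)$. Both are projected on the ball of radius $2^{i/8}$ about the origin, and the loss is the squared distance. Let $\pi(t)$ be the resulting forecast, with $\pi(0)=0$. The excess loss on the block is $O(\sqrt i\,2^{3i/4})$.

By (3.5) and (H2), the projections are eventually inactive. By Cauchy's estimate, one expert stays within $2^{-i+o(i)}$ of $\varphi(\theta,x(t))$ throughout the block. With $\Delta(t)=\varphi(\theta,x(t))-\pi(t)$, we obtain

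$$\sum_{2^i\le t<2^{i+1}}\left(|\Delta(t)+w(t)|^2-|w(t)|^2\right)\le o(2^i). \tag{3.6}$$

The vector $\Delta(t)$ is $\mathcal F_t$-measurable, and $\sum_{t\ge1}|\Delta(t)|^2/t^2<\infty$ almost surely. The martingale strong law gives $\sum_{t<T}\Delta(t)'w(t)=o(T)$. Together with (3.6), this shows that $\sum_{t<T}|\Delta(t)|^2=o(T)$.

If $\ell_t\le1$, then $\varphi(\theta,x(t))$ lies in the ball that defines $u(t)$, because $4e<12$. In that case $|x(t+1)-w(t)|\le|\Delta(t)|$. By (3.5), the remaining times contribute at most $T^{o(1)}$ to the sum in (3.3). This proves (3.3) for the randomized law.

*Step 3: removal of the randomization.* The whole sequence $(U_t)$ can be generated from the binary digits of one uniform number $U\in[0,1)$. Set $u(0)=u(1)=0$. From time $2$ on, run the law above with initial state $x(2)$, taking for $U$ the fractional part of the first coordinate of $x(1)$.

Fix $\theta$. By Steps 1 and 2 and Fubini's theorem, (3.3) holds almost surely for Lebesgue-almost every pair consisting of a number $U$ and an initial state. The pair $(x(1),x(2))$ has a density and is independent of $(w(t))_{t\ge2}$. The same is then true of $(U,x(2))$, and (3.3) follows. ◁

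### *3.III. Sharpness of the limits and the need for randomization*

One linearly parameterized family shows that all the above limits are sharp:

$$x^+=|x|^b\sum_{i=1}^q\theta_i\cos^{i-1}(x)+u+w,\qquad x\in\mathbb R,\quad\Theta=[-1,1]^q. \tag{3.7}$$

For $b>1$ it satisfies (H1) with $\kappa=0$, as well as (H2) and (2.3). The proof follows the Gaussian prior method of [5,20].

**Theorem 3.3:** *Let $\gamma>0$. Suppose that either $\alpha\in[0,1)$ and $b\ge b_q(\alpha)$, or $\alpha=1$ and $b>1+1/q$. For every sufficiently large $x_0$ and every randomized feedback law for (3.7), the following hold.*

1) *There exist $\theta\in\Theta$ and a fixed sequence $d(t)\in[-1,1]$ such that, with $w(t)=\gamma d(t)|x(t)|^\alpha$, we have $\mathbb P(|x(t)|\to\infty)\ge1/2$.*

2) *If $\alpha=0$ and the $w(t)$ are $N(0,\gamma^2)$ variables, independent of each other and of $(U_t)$, there exists $\theta\in\Theta$ with $\mathbb P(|x(t)|\to\infty)\ge1/2$.*

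**Proof:** Draw $\theta$ from $N(0,\tau^2I)$, with $\tau$ so small that $\mathbb P(\theta\notin\Theta)\le1/8$. Let $w(t)=\gamma_t|x(t)|^\alpha n_t$, where the $n_t$ are standard normal and $\theta$, $(n_t)$, $(U_t)$ are all independent. In case 2) take $\gamma_t=\gamma$. In case 1) take $\gamma_t=\gamma/(4(t+1))$; Chebyshev's inequality then gives $|\gamma_tn_t|\le\gamma$ for all $t$ with probability at least $7/8$. By Fubini's theorem, it suffices to prove that $|x(t)|\to\infty$ with probability at least $3/4$.

Put $\beta=b-\alpha$ and $\psi_t=(1,\cos x(t),\dots,\cos^{q-1}x(t))'$. Let $\mathcal G_t$ be generated by all the $U_j$ and by $x(0),\dots,x(t)$. Given $\mathcal G_t$, the vector $\theta$ is Gaussian with inverse covariance

$$J_t=\tau^{-2}I+\sum_{j<t}\gamma_j^{-2}|x(j)|^{2\beta}\psi_j\psi_j' .$$

Let $e_0=(1,0,\dots,0)'$. For $t\ge1$, let $e_t$ be a $\mathcal G_{t-1}$-measurable unit vector orthogonal to all $\psi_j$ with $\max(0,t-q+1)\le j<t$. Given $\mathcal G_t$, the state $x(t+1)$ is Gaussian. By the Cauchy–Schwarz inequality, its standard deviation $S_t$ satisfies

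$$S_t\ge|x(t)|^b\,|e_t'\psi_t|\,(e_t'J_te_t)^{-1/2}. \tag{3.8}$$

By the Remez inequality, a polynomial of degree less than $q$ with unit coefficient vector has modulus below $\varepsilon\le1$ on a subset of $[-1,1]$ of measure at most $C\varepsilon^{1/q}$. The preimage of this set under the cosine has measure at most $C\varepsilon^{1/(2q)}$ in $[0,2\pi]$. A Gaussian variable of variance at least $1$, reduced modulo $2\pi$, has density at most $1$. Therefore, with $\varepsilon_t=\varepsilon e^{-t}$, the event

$$S_t\ge1\quad\text{and}\quad\min\left(|x(t+1)|/S_t,\ |e_{t+1}'\psi_{t+1}|\right)<\varepsilon_t$$

has probability at most $C\varepsilon_t^{1/(2q)}$. Fix $\varepsilon$ so small that, with probability at least $3/4$, none of these events occurs. We argue on that set.

Put $a_t=\log|x(t)|$ for $t\ge0$ and $a_t=0$ for $t<0$. If $0\le a_0\le\dots\le a_t$ and $|e_t'\psi_t|\ge\varepsilon_t$, then $e_t'J_te_t\le C(t+1)^3e^{2\beta a_{t-q}}$. Inequality (3.8) then gives

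$$\log(\varepsilon_tS_t)\ge ba_t-\beta a_{t-q}-C_0(t+1), \tag{3.9}$$

with $C_0$ independent of $x_0$ and of the feedback law.

By hypothesis, there exists $\lambda>1$ with $Q(\lambda)\le0$. Choose $\lambda_0\in(1,\lambda)$ with $Q(\lambda_0)\ne0$. Put $k_t=C_1\lambda_0^t/Q(\lambda_0)$, with $C_1$ so large that

$$k_{t+1}-bk_t+\beta k_{t-q}=C_1\lambda_0^{t-q}\ge C_0(t+1)\quad\text{for all }t\ge0 .$$

Let $\tilde a_t=a_t+k_t$. Take $x_0\ge1$ so large that $\tilde a_0>0$, that $k_j\le\lambda^{-q}\tilde a_0$ for $-q\le j<0$, and that $(\lambda-1)\lambda^t\tilde a_0\ge|k_{t+1}-k_t|$ for all $t\ge0$.

We show by induction that $\tilde a_{t+1}\ge\lambda\tilde a_t$, $a_{t+1}\ge a_t$ and $|e_{t+1}'\psi_{t+1}|\ge\varepsilon_{t+1}$. Note that $e_0'\psi_0=1$. If the three inequalities hold at all earlier times, then (3.9) is valid and $\tilde a_{t-q}\le\lambda^{-q}\tilde a_t$. Hence

$$\log(\varepsilon_tS_t)+k_{t+1}\ge b\tilde a_t-\beta\tilde a_{t-q}\ge(b-\beta\lambda^{-q})\tilde a_t\ge\lambda\tilde a_t .$$

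By the choice of $x_0$, this implies $\log(\varepsilon_tS_t)\ge a_t\ge0$. So $S_t\ge1$, and consequently $a_{t+1}\ge\log(\varepsilon_tS_t)$ and $|e_{t+1}'\psi_{t+1}|\ge\varepsilon_t$. This closes the induction. Finally, $a_t\ge\lambda^t\tilde a_0-k_t\to\infty$. ◁

The last result shows that Theorem 3.1 is false for deterministic feedback.

**Proposition 3.4:** *Let $n=1$, $q=2$ and $\Theta=[-1,1]^2$. There is a continuous function $\varphi$, quadratic in $\theta$ and satisfying (H2) with $b=5/2<b_2(0)$, with the following property. For every deterministic feedback law there exist $\theta\in\Theta$, an initial state and a disturbance with $|w(t)|\le2$ such that $|x(t)|\to\infty$.*

**Proof:** Let $\chi:[0,1]\to[-1,1]^5$ be continuous and onto, with $\chi(0)=\chi(1)=0$. Define

$$\varphi(\theta,x)=[\,|x|\,]^{5/2}\,(1,\theta_1,\theta_2,\theta_1^2,\theta_2^2)\,\chi\big(|x|-[\,|x|\,]\big).$$

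Call a combination of these five monomials *available at level $X$* if its coefficients are bounded by $X^{5/2}$. If $|\tilde x|\ge X+1$, every such polynomial equals $\varphi(\cdot,x)$ for some $x$ with $|x-\tilde x|\le1$ and $|x|\ge X$.

For a large number $N$, put $R_k=N^{4^k}$ and $r_k=R_k^{-0.275}$, so that $r_{k+2}=R_k^{-4.4}$. We construct closed intervals $I_k$ with radius $r_k$ and center $c_k$, starting from $c_0=c_1=0$. Let $i=1$ for even $k$ and $i=2$ for odd $k$, and put

$$P_k(\theta)=R_k^{2.4}(\theta_i-c_k)^2,\qquad \tilde P_k(\theta)=R_k^{4.4}(\theta_i-c_k).$$

These are available at the levels $R_k$ and $R_k^{1.8}$, respectively. Choose $x(0)$ with $\varphi(\cdot,x(0))=P_0$. Stage $k$ starts from a state with $\varphi(\cdot,x(2k))=P_k$ and consists of two steps.

First, the values of $P_k$ at $|\theta_i-c_k|=r_k/4$ and at $|\theta_i-c_k|=r_k/2$ differ by $\frac3{16}R_k^{1.85}$. The history constructed so far determines $u(2k)$. We can therefore choose $\varrho\in\{r_k/4,r_k/2\}$ so that $\tilde x=R_k^{2.4}\varrho^2+u(2k)$ satisfies $|\tilde x|\ge R_k^{1.8}+1$. Choose $x(2k+1)$ within distance $1$ of $\tilde x$ with $\varphi(\cdot,x(2k+1))=\tilde P_k$.

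Second, the values of $\tilde P_k$ at $\theta_i=c_k\pm\varrho$ differ by at least $\frac12R_k^{4.125}$. Choose the sign so that $\tilde x=\pm R_k^{4.4}\varrho+u(2k+1)$ satisfies $|\tilde x|\ge R_{k+1}+1$, and put $c_{k+2}=c_k\pm\varrho$. Choose $x(2k+2)$ within distance $1$ of $\tilde x$ with $\varphi(\cdot,x(2k+2))=P_{k+1}$.

We have $I_{k+2}\subset I_k\subset[-1,1]$. On $I_{k+2}$, both $P_k$ and $\tilde P_k$ differ by at most $1$ from their values at $c_{k+2}$. Let $\theta_1$ and $\theta_2$ be the common points of the intervals with even and with odd index, respectively. The constructed sequence is then a closed-loop trajectory for this $\theta$, with $|w(t)|\le2$ and $|x(t)|\to\infty$. ◁

By Theorem 3.1, this plant is stabilized almost surely by randomized feedback against every non-anticipative disturbance with $|w(t)|\le2$. By Theorem 3.2, it is stabilized by deterministic feedback under Gaussian noise. The agreement between the Gaussian and the bounded-noise criteria for deterministic feedback, found in [12,13] for linear parameterizations, therefore fails already for quadratic ones.

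## 4. Concluding Remarks

For matched uncertainty satisfying (H2), the worst-case growth limits of almost sure adaptive stabilization are those of linear parameterizations. They equal $1+1/q$ for small vanishing perturbations under the assumptions of Theorem 2.1, and $(q+1)^{1+1/q}/q$ for fully actuated systems with bounded or Gaussian noise. Both follow from the pair of inequalities (2.11).

The borderline case $b=1+1/q$ of Theorem 2.1 is not decided here. Unlike [8], we require the full state to be measured and the equilibrium state to be known. The estimator stores its past data and samples an equilibrium measure, and we make no claim about its computational cost.
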